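\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=22mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\EE{{\mathbb E}}
\def\PP{{\mathbb P}}
\def\RR{{\mathbb R}}
\def\CC{{\mathbb C}}
\def\ONE{{\mathbf 1}}
\def\d{{\mathrm d}}
\def\KK{{\mathcal K}}
\def\ein{e_{\rm in}}
\def\eout{e_{\rm out}}

\title{\textbf{Moment stability of numerical methods for linear stochastic systems: drift-implicit Runge--Kutta methods can be A-stable only in mean square}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic theta method with $\theta\ge1/2$ reproduces the mean-square exponential stability of every linear It\^o system $\d x=Fx\,\d t+Gx\,\d B$ at every stepsize $h$. We prove that no consistent drift-implicit Runge--Kutta method has this property in the $p$th moment for any $p\in(0,\infty)$, $p\ne2$, whatever its order or number of stages. The barrier holds for every consistent one-step method whose amplification matrix is a power series in $hF$ and $\sqrt hG$ with mild moment bounds, unless the method is exact for geometric Brownian motion. For each method and each $p$, the counterexamples have a fixed dimension and $h(\|F\|+\|G\|^2)$ as small as desired. An arbitrarily small noise margin removes the barrier when $p>1$: for every $\varepsilon>0$ there is a drift-implicit Runge--Kutta method that is $p$th moment exponentially stable at every stepsize whenever the system with coefficients $(F,(1+\varepsilon)G)$ is. For the theta method and $p\ge3$, on systems with suitable fixed growth and rate constants and $\|F\|+\|G\|^2\le L$, the largest stepsize that guarantees stability has exact order $L^{-2}$ for every $\theta\in[0,1]$.
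\end{abstract}

\section{Introduction}

Dynamical systems that operate under noise are commonly modelled by stochastic differential equations (SDEs), and most of what we learn about these models comes from simulation. A simulation runs a second dynamical system, the numerical method. Following Huang \cite{huang}, we may call the SDE the physical system and the method its cyber counterpart. Conclusions about long-time behaviour pass from one to the other only if we can answer the two questions of the test problem \cite{higham2000,hms2003,huang}:
\begin{itemize}
\item[(Q1)] If the SDE is stable, which stepsizes make the method stable?
\item[(Q2)] If the method is stable for small stepsizes, is the SDE stable?
\end{itemize}
For linear ordinary differential equations, Dahlquist's A-stable methods \cite{dahlquist} give the best possible answer to (Q1): all stepsizes do. This is the main reason for using implicit methods on stiff problems.

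For SDEs, a corresponding theory has been developed in mean square. Saito and Mitsui \cite{saito} and Higham \cite{higham2000} analysed the scalar test equation, on which the stochastic theta method is mean-square A-stable for $\theta\ge1/2$. Methods of higher order were studied in \cite{avz,debrabant} and systems in \cite{bk,bs}. Huang \cite{huang} characterized the mean-square stability of the Euler--Maruyama method on all linear systems by one matrix inequality, which differs from the Lyapunov inequality of the SDE by the term $hF^TPF$. For the theta method this term acquires the factor $1-2\theta$, so mean-square A-stability extends to all linear systems (see Section~\ref{sec:theta}).

The general theory of \cite{huang} is formulated for the $p$th moment with any $p>0$, but its complete answer for linear systems is confined to $p=2$. Other moments matter: large $p$ controls tails, and small $p$ is closely related to almost sure stability. For globally Lipschitz SDEs, the equivalence theorems of Higham, Mao and Stuart \cite{hms2003} ($p=2$) and Mao \cite{mao} ($0<p<1$) answer (Q1) and (Q2) for sufficiently small stepsizes. Stability regions other than the mean-square one have been studied for scalar equations \cite{bryden,higham2000,platen}, and sufficient conditions are known for some classes of equations \cite{elgrou,hmy}. To our knowledge, the following basic question has not been answered.
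\begin{itemize}
\item[(Q)] For $p\ne2$, is there a Runge--Kutta method that reproduces the $p$th moment exponential stability of every linear system at every stepsize?
\end{itemize}

This paper answers (Q) for consistent methods that are drift-implicit, or fully implicit with bounded stage coefficients. The answer is no, for every $p\in(0,\infty)\setminus\{2\}$ (Theorem~\ref{thm:barrier}). Dahlquist's barrier limits the order of an A-stable multistep method, whereas this one excludes every order. It applies to all the regular one-step methods of Section~\ref{sec:class} that are not exact for geometric Brownian motion, and no restriction of the form $h(\|F\|+\|G\|^2)\le\text{const}$ removes it. We then show that, for $1<p<\infty$, the answer becomes yes if the SDE is required to remain stable when its noise is amplified by a factor $1+\varepsilon$, with any prescribed $\varepsilon>0$ (Theorem~\ref{thm:margin}). For the theta method and $p\ge3$ we determine the exact order of the stepsize restriction in (Q1). It is the same for the explicit and the implicit Euler--Maruyama methods (Theorem~\ref{thm:theta}).

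The barrier has the following origin. On a fast random rotation, the error of a method acts as a differential operator of order at least three on functions on the circle. Langer and Maz'ya \cite{lm} showed that operators of order greater than two do not generate contraction semigroups on $L^p$ for $p\ge1$, $p\neq2$, and we need a stochastic variant of their result. Related failures of contractivity are classical in deterministic numerical analysis \cite{bt,spijker}, where they cause only transient growth and do not affect A-stability. The main work here is to turn a transient gain into exponential instability of an autonomous finite-dimensional system. We do this with a feedback loop that imitates impulses fired at local maxima of the Brownian path.

\section{A general class of numerical methods}\label{sec:class}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the norm of $L^q(\PP)$. The commutator of two matrices is $[\cdot,\cdot]$, and $\vee$, $\wedge$ denote maximum and minimum. Filtrations satisfy the usual conditions. The constant $C$ may change from line to line. Complex systems on $\CC^n$ are regarded as real systems on $\RR^{2n}$.

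Consider the linear It\^o system
\begin{equation}\label{sde}
\d x(t)=Fx(t)\,\d t+\sum_{j=1}^mG_jx(t)\,\d B_j(t).
\end{equation}
Except in Theorem~\ref{thm:margin} and its supporting lemma, we take $m=1$ and write $G$, $B$. A one-step method with stepsize $h$ gives
\begin{equation}\label{method}
X_{k+1}=R_{k+1}(hF,\sqrt hG)X_k,
\end{equation}
where $R_1,R_2,\dots$ are independent copies of a random matrix function $R$. We put $\Pi_k=R_k\cdots R_1$.

\begin{definition}
Let $p>0$. System \eqref{sde} is $p$-stable ($p$th moment exponentially stable) if there are $K,\alpha>0$ such that
\begin{equation}\label{pstable}
\EE|x(t)|^p\le Ke^{-\alpha t}|x(0)|^p\qquad\forall\,t\ge0,\ x(0)\in\RR^n.
\end{equation}
The recursion \eqref{method} is $p$-stable if such a bound holds for $X_k$ with $t=kh$. The method is A-stable in the $p$th moment if \eqref{method} is defined and $p$-stable for every $h>0$ and every $p$-stable system, in every dimension.
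\end{definition}

We call a method \emph{regular} if it satisfies the following assumption.

\begin{assumption}\label{ass}
There are real random variables $r_w$, indexed by the nonempty words $w=w_1\cdots w_{|w|}$ in the letters $0,1$, such that
\[
R(M_0,M_1)=I+\sum_wr_wM_{w_1}\cdots M_{w_{|w|}}
\]
for all sufficiently small matrices $M_0,M_1$. For each $q<\infty$ there is $C_q$ with $\|r_w\|_q\le C_q^{|w|}$. With $\xi:=r_1$, the consistency conditions
\begin{equation}\label{consistent}
\EE\xi=0,\qquad\EE\xi^2=1,\qquad\EE r_0=1,\qquad\EE r_{11}=0
\end{equation}
hold.
\end{assumption}

Here $\sqrt h\,\xi$ is the Brownian increment or a substitute for it, so both strong and weak methods are included.

For the geometric Brownian motion $\d x=\frac12z^2x\,\d t+zx\,\d B$ and $h=1$, the method has amplification factor $r(z)=R(z^2/2,z)$. Its relative error is the formal power series
\[
b(z)=e^{-z\xi}r(z)-1=\sum_{k\ge2}b_kz^k .
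\]

\begin{definition}
The index of a regular method is
\[
\ell=\inf\big(\{k:\EE b_k\ne0\}\cup\{2k:\EE b_k^2\ne0\}\big).
\]
\end{definition}

Thus $\ell=\infty$ if and only if $r(z)=e^{z\xi}$, that is, the method is exact for geometric Brownian motion. Since $b_2=\frac12r_0+r_{11}-\frac12\xi^2$ has mean zero, we always have $\ell\ge3$. For $\ell<\infty$ put
\begin{equation}\label{data}
J=\lceil\ell/2\rceil,\qquad c=\EE b_\ell,\qquad
\eta=\begin{cases}b_J,&\ell\text{ even},\\0,&\ell\text{ odd},\end{cases}\qquad v=\EE\eta^2 .
\end{equation}
Then $\EE\eta=0$ and $(c,v)\ne(0,0)$. The function $\mu\mapsto b(i\mu)$ is smooth near $0\in\RR$ with values in any given $L^q$, and
\begin{equation}\label{bexp}
\EE b(i\mu)=c(i\mu)^\ell+o(|\mu|^\ell),\qquad
b(i\mu)=\eta(i\mu)^J+o(|\mu|^{\ell/2})\quad\text{in }L^q .
\end{equation}

A stochastic Runge--Kutta method for $\d x=f(x)\d t+g(x)\d B$ has finitely many stages,
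\begin{equation}\label{rk}
\begin{aligned}
Y_i&=X_k+h\sum_ja^0_{ij}f(Y_j)+\sqrt h\sum_ja^1_{ij}g(Y_j),\\
X_{k+1}&=X_k+h\sum_j\alpha^0_jf(Y_j)+\sqrt h\sum_j\alpha^1_jg(Y_j).
\end{aligned}
\end{equation}
Its coefficients are real random variables with all moments finite. They are drawn independently at each step from a law that does not depend on $h,f,g$, and the matrix $a^0$ is bounded. The method is \emph{drift-implicit} if, for some grouping of the stages, $a^0$ is block lower triangular and $a^1$ is strictly block lower triangular. This includes explicit methods. It is \emph{consistent} if \eqref{consistent} holds.

\begin{lemma}\label{lem:rk}
A consistent method \eqref{rk} that is drift-implicit, or has bounded $a^1$, is regular and has finite index.
\end{lemma}

\begin{proof}
The Neumann series for the stages gives $r_w=(\alpha^{w_1})^Ta^{w_2}\cdots a^{w_{|w|}}\ONE$. In the drift-implicit case a nonzero product contains fewer factors $a^1$ than there are stages. The moment bounds follow in both cases. For each sample, $r(z)$ is rational in $z$, whereas $e^{z\xi}$ is not rational on the event $\{\xi\ne0\}$, which has positive probability.
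\end{proof}

The usual theta-Milstein and It\^o--Taylor methods are also regular and rational, so they too have finite index.

\section{Stability theory for graded systems}\label{sec:graded}

Fix $\ell\ge3$, $J=\lceil\ell/2\rceil$, $c\in\RR$ and $v\ge0$ with $(c,v)\ne(0,0)$, and with $v=0$ if $\ell$ is odd. Let $(W,Z)$ be a Brownian motion in $\RR^2$ with variances $1$ and $v$ and arbitrary correlation. Let $\beta$ be an independent complex Brownian motion with $\EE|\beta(t)|^2=t$. Write $\beta^0=W$, $\beta^+=\beta$, $\beta^-=\bar\beta$, and let $\{\mathcal F_t\}$ be the filtration of all these processes.

A \emph{graded system} consists of a diagonal integer matrix $D$ and complex matrices $F_0,A_0,A_\pm$ such that
\begin{equation}\label{graded}
[D,F_0]=0,\qquad DA_0=A_0D=0,\qquad[D,A_\pm]=\pm A_\pm .
\end{equation}
It defines two equations,
\begin{subequations}
\begin{align}
\d x&=F_0x\,\d t+\sum_{a\in\{0,+,-\}}A_ax\,\d\beta^a,\label{phys}\\
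\d x&=F_0x\,\d t+\sum_{a\in\{0,+,-\}}A_ax\,\d\beta^a+c(iD)^\ell x\,\d t+(iD)^Jx\,\d Z .\label{cyb}
\end{align}
\end{subequations}
In Section~\ref{sec:limit} they will arise as limits of a physical system and of its cyber counterpart. Let $\Phi(t,s)$ and $\tilde\Phi(t,s)$ be their fundamental matrices. Put $\Lambda=\lim_{t\to\infty}t^{-1}\ln\EE\|\Phi(t,0)\|^p$, which exists by submultiplicativity, and define $\tilde\Lambda$ likewise.

For an integer $d$, let $\Xi_d(s,t)$ solve
\[
\d\Xi_d=c(id)^\ell\,\Xi_d\,\d t+(id)^J\,\Xi_d\,\d Z,\qquad\Xi_d(s,s)=1 .
\]
The next lemma is the only place in the proof of the barrier where $p\ne2$ is used. It is proved in Appendix A.

\begin{lemma}\label{lem:gain}
Let $p\in(0,\infty)$, $p\ne2$, and let $\Theta$ be uniform on $[0,2\pi)$ and independent of $Z$. There are a trigonometric polynomial $u(\theta)=\sum_du_de^{id\theta}$ and $T>0$ such that
\[
\EE\Big|\sum_du_d\,\Xi_d(0,T)e^{id\Theta}\Big|^p>\EE|u(\Theta)|^p>0 .
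\]
\end{lemma}

\begin{theorem}\label{thm:graded}
For every $p\in(0,\infty)$, $p\ne2$, there is a graded system with $\Lambda<0<\tilde\Lambda$.
\end{theorem}

\begin{proof}
There are five steps: 1) a bound for random Volterra operators; 2) a class of kernels that graded systems can approximate; 3) a pair of kernels that carries the gain of Lemma~\ref{lem:gain}; 4) an impulsive loop whose gain can be computed exactly; 5) the feedback.

\medskip
\emph{Step 1.} Put $q=p\vee2$ and $\varrho=p\wedge1$. For a complex progressively measurable process $y$, extended by zero to $t<0$, let $\mathsf Ay(t)=\int_{t-1}^ty(s)\,\d s$ and
\[
N_0(y)=\Big(\int_0^\infty\EE|\mathsf Ay(t)|^p\,\d t\Big)^{\varrho/p},\qquad
N_1(y)=\Big(\int_0^\infty\EE\Big[\Big(\int_{t-1}^t|y(s)|^q\,\d s\Big)^{p/q}\Big]\d t\Big)^{\varrho/p}.
\]
Both are subadditive and homogeneous of degree $\varrho$. H\"older's inequality gives $N_0\le N_1$ and $\int_0^\infty\EE|y|^p\,\d t\le N_1(y)^{p/\varrho}$.

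A \emph{kernel} is a jointly measurable random field $\psi(s,t)$, $0\le s\le t$, such that $\psi(s,s+\cdot)$ is a fixed progressively measurable functional of the noise increments after time $s$. Let $\langle\psi\rangle$ be the sum of the $L^1(\RR_+)$ and $L^q(\RR_+)$ norms of $t\mapsto e^t\|\psi(0,t)\|_q$. On kernels supported in a fixed bounded range of $t-s$, this norm is equivalent to the $L^q(\d t\times\PP)$ norm of $\psi(0,\cdot)$. Define
\[
\KK_\psi y(t)=\int_0^t\psi(s,t)y(s)\,\d s,\qquad
(\psi_1\star\psi_2)(s,t)=\int_s^t\psi_1(s,r)\psi_2(r,t)\,\d r .
\]
Independence and Young's inequality give $\langle\psi_1\star\psi_2\rangle\le\langle\psi_1\rangle\langle\psi_2\rangle$. We claim that
\begin{equation}\label{opbound}
N_1(\KK_\psi y)\le C\langle\psi\rangle^\varrho N_1(y),
\end{equation}
where $C$ depends only on $p$.

We may assume $\langle\psi\rangle=1$. By H\"older's inequality,
\[
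|\KK_\psi y(r)|^q\le C\int_0^re^{(r-s)/2}|\psi(s,r)y(s)|^q\,\d s .
\]
Hence, for fixed $t$,
\[
\int_{t-1}^t|\KK_\psi y|^q\,\d r\le C\int_0^tU_s\Gamma_s\,\d s,\qquad
U_s=e^{-(t-s)/2}|y(s)|^q,\quad\Gamma_s=\int_s^\infty e^{r-s}|\psi(s,r)|^q\,\d r .
\]
Here $\Gamma_s$ is independent of $\mathcal F_s$ and has mean at most one. We use Lenglart's stopping argument \cite{lenglart}. Let $I=\int_0^tU_s\,\d s$ and $I'=\int_0^tU_s\Gamma_s\,\d s$. Stopping when $\int_0^\cdot U_s\,\d s$ reaches $a>0$ gives
\[
\EE(I'\wedge a)\le\EE(I\wedge a)+a\,\PP(I\ge a)\le2\,\EE(I\wedge a).
\]
For $p<q$, integration against $a^{p/q-2}\,\d a$ yields $\EE(I')^{p/q}\le2\,\EE I^{p/q}$. For $p=q$ this is immediate. Finally,
\[
I^{p/q}\le\sum_{j\ge0}e^{-jp/(2q)}\Big(\int_{t-j-1}^{t-j}|y|^q\,\d s\Big)^{p/q},
\]
and integration in $t$ proves \eqref{opbound}.

\medskip
\emph{Step 2.} Call a pair of kernels \emph{realizable} if it has the form
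\[
\big(\eout^T\Phi(t,s)\ein,\ \eout^T\tilde\Phi(t,s)\ein\big),\qquad D\ein=D\eout=0,
\]
for a graded system with $\|\Phi(t,0)\|_q+\|\tilde\Phi(t,0)\|_q\le Ce^{-\gamma t}$ for some $\gamma>1$. Direct sums show that these pairs form a linear space. They are closed under componentwise $\star$: feed the output of one system into the drift of the other through its input vector, which preserves \eqref{graded}. Their closure $\mathcal R$ in the norm $\langle\cdot\rangle$ is therefore also a linear space closed under $\star$.

Let $w=w_1\cdots w_n$, $n\ge0$, be a word whose letters are either all $0$ or all $\pm1$. Put $d_j=w_1+\dots+w_j$, $d_0=0$, and suppose $d_n=0$. For a function $k$ on $\{0\le s_1\le\dots\le s_n\le t\}$ define
\[
I_w[k](0,t)=\int_{0<s_1<\dots<s_n<t}k(s_1,\dots,s_n,t)\,\d\beta^{w_1}(s_1)\cdots\d\beta^{w_n}(s_n),\qquad
\Xi_w=\prod_{j=1}^{n-1}\Xi_{d_j}(s_j,s_{j+1}).
\]
If the letters are $0$, then $\Xi_w=1$. Otherwise the integrators are independent of $Z$, so $k$ may depend on $Z$. The inequalities of Burkholder and Minkowski give
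\begin{equation}\label{bdg}
\|I_w[k](0,t)\|_q^2\le C_n\int\|k(s_1,\dots,s_n,t)\|_q^2\,\d s_1\cdots\d s_n .
\end{equation}
We claim that, for every deterministic bounded Borel function $k$ with compact support,
\begin{equation}\label{chain}
\big(I_w[k],\,I_w[k\,\Xi_w]\big)\in\mathcal R .
\end{equation}

Choose $\gamma_*\ge0$ with $\|\Xi_{d_j}(s,t)\|_q\le e^{\gamma_*(t-s)}$ for all $j$. First take $k=\prod_{j=0}^ne^{-\gamma_j(s_{j+1}-s_j)}$, where $s_0=0$, $s_{n+1}=t$ and all $\gamma_j>\gamma_*+2$. By variation of constants, the pair is realized on $\CC^{n+1}$ by
\[
D={\rm diag}(d_j),\quad F_0=-{\rm diag}(\gamma_j),\quad A_a=\sum_{j:\,w_j=a}e_je_{j-1}^T,\quad\ein=e_0,\quad\eout=e_n .
\]
By the Stone--Weierstrass theorem in the variables $s_{j+1}-s_j$, linear combinations of these exponentials approximate any continuous compactly supported $k$ with error at most $\epsilon e^{-(\gamma_*+2)t}$. By \eqref{bdg}, this proves \eqref{chain} for such $k$. Approximation in $L^q$ on a compact set gives the general case.

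\medskip
\emph{Step 3.} Take $u$ and $T$ from Lemma~\ref{lem:gain}. For $0<\tau<T/2$ put
\[
\zeta_s=\frac{\beta(s+\tau)-\beta(s)}{\sqrt\tau},\qquad
\zeta_s'=\frac{\beta(s+T)-\beta(s+T-\tau)}{\sqrt\tau},\qquad
\Theta_s=\arg\zeta_s-\arg\zeta'_s,
\]
\[
\phi_s=u(\Theta_s),\qquad\tilde\phi_s=\sum_du_d\,\Xi_d(s,s+T)e^{id\Theta_s}.
\]
The numbers $\EE|\phi_0|^p<\EE|\tilde\phi_0|^p$ do not depend on $\tau$. Let $\varphi(s,t)=\phi_s\ONE_{[T,T+1]}(t-s)$, and define $\tilde\varphi$ likewise. We claim that, for any $\epsilon>0$ and all sufficiently small $\tau$, the pair $(\varphi,\tilde\varphi)$ is within $\epsilon$ of a pair in $\mathcal R$ supported in $T\le t-s\le T+1$.

Polynomials in $\zeta,\bar\zeta$ are dense in $L^q$ of the complex Gaussian measure \cite{janson}. Averaging over rotations, we can approximate $e^{id\arg\zeta}$ by a polynomial $P_d$ with $P_d(e^{i\theta}\zeta)=e^{id\theta}P_d(\zeta)$. Take $P_0=1$. Then $P_d(\zeta_0)P_{-d}(\zeta_0')$ approximates $e^{id\Theta_0}$ in $L^q$, with an error independent of $\tau$.

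Fix these polynomials and expand them in complex Hermite polynomials. By It\^o's formula,
\[
P_d(\zeta_0)P_{-d}(\zeta_0')\ONE_{[T,T+1]}(t)
\]
is a finite sum of integrals $I_w[k](0,t)$ of the following form. The word is $w=w'w''$, where the letters $\pm1$ of $w'$ sum to $d$ and those of $w''$ sum to $-d$. The function $k$ is a constant times $\tau^{-|w|/2}$ on the set where the times of $w'$ lie in $[0,\tau]$, those of $w''$ lie in $[T-\tau,T]$ and $t\in[T,T+1]$. It vanishes elsewhere, so its $L^2$ norm is independent of $\tau$.

On this set, $\Xi_w$ is the product of $\Xi_d$ over an interval containing $[\tau,T-\tau]$ and of factors over intervals of length at most $\tau$. Hence $\|\Xi_w-\Xi_d(0,T)\|_q\to0$ uniformly as $\tau\to0$. By \eqref{bdg}, $I_w[k\,\Xi_w]-\Xi_d(0,T)I_w[k]\to0$. Summing over $w$ and $d$ and using \eqref{chain} proves the claim.

\medskip
\emph{Step 4.} Call $\sigma\ge4$ an \emph{impulse time} if $\sigma-2$ is the unique maximum point of $W$ on $[\sigma-4,\sigma]$. Distinct impulse times are more than $2$ apart, and the successive impulse times are stopping times. By stationarity their expected number per unit time is a constant $\nu<\infty$. Also $\nu>0$, because the maximum of $W$ on $[0,5]$ is attained in $[2,3]$ with positive probability.

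For every nonnegative predictable process $U$,
\begin{equation}\label{campbell}
\EE\sum_\sigma U(\sigma-4)\,|\phi_\sigma|^p=\nu\,\EE|\phi_0|^p\int_0^\infty\EE U(t)\,\d t ,
\end{equation}
and the same holds for $\tilde\phi$. Indeed, the strong Markov property replaces $|\phi_\sigma|^p$ by its mean. For $U=\ONE_E\ONE_{(s,t]}$ with $E\in\mathcal F_s$, the identity then holds because the impulse times in $(s+4,t+4]$ depend only on increments after $s$. A monotone class argument gives the general case.

Define
\[
\psi_0(s,t)=\sum_\sigma\ONE_{[4,5]}(\sigma-s)\,\varphi(\sigma,t),
\]
and $\tilde\psi_0$ likewise. Then
\[
\KK_{\psi_0}y(t)=\sum_\sigma\mathsf Ay(\sigma-4)\,\phi_\sigma\,\ONE_{[T,T+1]}(t-\sigma).
\]
An interval of length one meets at most one of these pulses. The operator $\mathsf A$ turns a unit pulse into a tent function whose $p$th power has integral $2/(p+1)$. Thus \eqref{campbell} gives
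\begin{equation}\label{ideal}
N_0(\KK_{\psi_0}y)=\kappa N_0(y),\qquad N_1(\KK_{\psi_0}y)\le C_0\kappa N_0(y),
\end{equation}
where
\[
\kappa=\Big(\frac{2\nu}{p+1}\EE|\phi_0|^p\Big)^{\varrho/p},\qquad C_0=(p+1)^{\varrho/p}.
\]
The same relations hold for $\tilde\psi_0$ with a constant $\tilde\kappa>\kappa$. None of these constants depends on $\tau$.

We next show that the distance from $(\psi_0,\tilde\psi_0)$ to $\mathcal R$ tends to zero with $\tau$. For $0<\delta<1$ let
\[
\chi_\delta(s,t)=\delta^{-1}\sum_\sigma\ONE_{[4,5]}(\sigma-s)\ONE_{[0,\delta]}(t-\sigma).
\]
The process $\chi_\delta(0,\cdot)$ is bounded, adapted to $W$ and supported in $[0,6]$. It is therefore an $L^q(\d t\times\PP)$ limit of step processes whose values are polynomials in earlier increments of $W$. These are finite sums of integrals $I_{0\cdots0}[k]$, so $(\chi_\delta,\chi_\delta)\in\mathcal R$ by \eqref{chain}.

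Since $\int\chi_\delta(0,r)\,\d r\le1$, Jensen's inequality and independence give, for any kernel $\psi$,
\[
\int\EE|(\chi_\delta\star\psi)(0,t)|^q\,\d t\le\int\EE|\psi(0,t)|^q\,\d t .
\]
By Step 3, for small $\tau$ the pair $(\chi_\delta\star\varphi,\chi_\delta\star\tilde\varphi)$ is thus within $C\epsilon$ of $\mathcal R$, where $C$ is independent of $\delta$ and $\tau$. Fix such a $\tau$. The strong Markov property at the first impulse time gives
\[
\int\EE|(\chi_\delta\star\varphi-\psi_0)(0,t)|^q\,\d t\le\sup_{0\le r\le\delta}\int\EE|\varphi(r,t)-\varphi(0,t)|^q\,\d t .
\]
This tends to zero with $\delta$, because $\phi_r\to\phi_0$ in $L^q$ as $r\to0$. The same is true for $\tilde\varphi$, which proves the assertion.

\medskip
\emph{Step 5.} Choose $0<\lambda_1<\lambda_0$ with $\lambda_0^\varrho\kappa<1<\lambda_1^\varrho\tilde\kappa$. By Step 4 and \eqref{opbound}, for every $\epsilon>0$ there are $\tau$ and a realizable pair whose operators $\KK,\tilde\KK$ satisfy
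\begin{equation}\label{close}
N_1(\KK y-\KK_{\psi_0}y)\le\epsilon N_1(y),\qquad N_1(\tilde\KK y-\KK_{\tilde\psi_0}y)\le\epsilon N_1(y).
\end{equation}
Let $N_*=N_0+\sqrt\epsilon N_1$. From \eqref{ideal} and \eqref{close},
\begin{equation}\label{upper}
N_*(\KK y)\le\kappa_\epsilon N_*(y),\qquad\kappa_\epsilon=\max\{\kappa(1+C_0\sqrt\epsilon),\ \sqrt\epsilon+\epsilon\}.
\end{equation}
On the cone $N_1(y)\le2C_0N_0(y)<\infty$ we also have
\[
N_0(\tilde\KK y)\ge(\tilde\kappa-2C_0\epsilon)N_0(y),\qquad N_1(\tilde\KK y)\le C_0(\tilde\kappa+2\epsilon)N_0(y).
\]
For small $\epsilon$ the cone is therefore invariant under $\tilde\KK$. It contains $f=\ONE_{[0,1]}$, so
\begin{equation}\label{lower}
N_0(\tilde\KK^kf)\ge(\tilde\kappa-2C_0\epsilon)^kN_0(f)\qquad\forall\,k\ge0 .
\end{equation}
Fix $\epsilon$ so small that, in addition, $\lambda_0^\varrho\kappa_\epsilon<1<\lambda_1^\varrho(\tilde\kappa-2C_0\epsilon)$.

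In the realizing system replace $F_0$ by $F_0+\lambda\ein\eout^T$, where $\lambda\in\CC$ and $|\lambda|=\lambda_0$. The result is again graded. Denote its exponents by $\Lambda(\lambda)$ and $\tilde\Lambda(\lambda)$. A solution of its equation \eqref{phys} satisfies
\[
x(t)=\Phi(t,0)x(0)+\lambda\int_0^t\Phi(t,s)\ein\,y(s)\,\d s,\qquad y=\eout^Tx .
\]
Hence $y=\sum_k\lambda^k\KK^ky_0$ with $y_0(t)=\eout^T\Phi(t,0)x(0)$. The series converges pathwise and locally uniformly, since the Volterra kernel is continuous. By \eqref{upper}, $N_1(y)<\infty$. By \eqref{opbound}, every component of $x$ has finite $N_1$, so $\int_0^\infty\EE|x(t)|^p\,\d t<\infty$ for each $x(0)$. The $p$th moment of the norm of the closed-loop fundamental matrix is then less than one at some time. Thus $\Lambda(\lambda)<0$ whenever $|\lambda|=\lambda_0$.

Suppose that also $\tilde\Lambda(\lambda)<0$ on this whole circle. Finite-time moments are continuous in $\lambda$, so by compactness and submultiplicativity the exponential decay is uniform on the circle. The process $y_\lambda=\sum_k\lambda^k\tilde\KK^kf$ equals $f+\eout^Tx$, where $x$ solves the closed-loop equation \eqref{cyb} with $x(0)=0$ and forcing $\lambda\ein f\,\d t$. The forcing stops at time one, so $\sup_{|\lambda|=\lambda_0}N_0(y_\lambda)<\infty$.

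For an entire function $g(\lambda)=\sum_kg_k\lambda^k$, Cauchy's estimate and the subharmonicity of $|g|^p$ give
\[
\lambda_1^{kp}|g_k|^p\le\max_{|\lambda|=\lambda_1}|g(\lambda)|^p\le C\int_0^{2\pi}|g(\lambda_0e^{i\theta})|^p\,\d\theta .
\]
Apply this to $\lambda\mapsto\mathsf Ay_\lambda(t)$ and integrate with respect to $\d t\times\PP$. It follows that $\lambda_1^{k\varrho}N_0(\tilde\KK^kf)$ is bounded in $k$, contrary to \eqref{lower}.

Hence $\Lambda(\lambda)<0\le\tilde\Lambda(\lambda)$ for some $\lambda$. Adding $\gamma I$ to the drift raises both exponents by $p\gamma$, and a small $\gamma>0$ completes the proof.
\end{proof}

\section{The limit systems of numerical methods}\label{sec:limit}

Fix a regular method of finite index $\ell$, with the data \eqref{data}, and let $(W,Z)$ have the covariance matrix of $(\xi,\eta)$. Given a graded system, put $A=A_0+A_++A_-$ and
\begin{equation}\label{FG}
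\mu=h^{1/\ell},\qquad\omega=\mu/\sqrt h,\qquad
F_h=F_0+i\omega DA-\tfrac12\omega^2D^2,\qquad G_h=i\omega D+A .
\end{equation}
Let $\Phi_h(t)$ be the fundamental matrix of $\d x=F_hx\,\d t+G_hx\,\d B$, and let $\Pi_k^h$ be the product $\Pi_k$ for this system and stepsize $h$. The system has only one Brownian motion. The other noises of Section~\ref{sec:graded} are generated by its fast rotation and by the error of the method.

\begin{lemma}\label{lem:limit}
Let $p>0$. If $h\to0$ and $kh\to t$, then
\[
\EE\|\Pi^h_k\|^p\to\EE\|\tilde\Phi(t,0)\|^p,\qquad\EE\|\Phi_h(kh)\|^p\to\EE\|\Phi(t,0)\|^p .
\]
Moreover, $\EE\|\Phi_h(t)\|^p$ is bounded on bounded time intervals, uniformly in $h$.
\end{lemma}

\begin{proof}
Write $s=\sqrt h$ and $D={\rm diag}(d_j)$. Remainders are measured in $L^q$, for any fixed $q<\infty$. The arguments of $R$ are
\[
hF_h=-\tfrac12\mu^2D^2+is\mu DA+s^2F_0,\qquad\sqrt hG_h=i\mu D+sA .
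\]
Treat $s$ and $\mu$ as independent small parameters. By Assumption~\ref{ass},
\[
R=R^{(0)}+sR^{(1)}+s^2R^{(2)}+O(s^3),
\]
where $R^{(0)}=r(i\mu D)$ and
\[
R^{(1)}=\xi A+i\mu\big(r_0DA+r_{11}(DA+AD)\big)+O(\mu^2),\qquad R^{(2)}=r_0F_0+r_{11}A^2+O(\mu).
\]

Let $V=e^{-i\mu\xi D}$. Conditions \eqref{consistent} give $\EE[VR^{(1)}]=O(\mu^2)$. We remove this mean by a change of basis. The matrix $R^{(1)}$ is a series of terms $D^aAD^{a'}$. By \eqref{graded}, the $(j,k)$ entry of $VR^{(1)}$ is therefore $\xi(A_0)_{jk}$ when $d_j=d_k$, and this has mean zero. When $d_j\ne d_k$, we use $\EE b_2=0$ to obtain, for any deterministic matrix $H$,
\[
\EE\big(V[H,R^{(0)}]\big)_{jk}=H_{jk}\,\EE\big[e^{-i\mu\xi d_j}\big(r(i\mu d_k)-r(i\mu d_j)\big)\big]
=H_{jk}\big(-\tfrac12\mu^2(d_k-d_j)^2+O(\mu^3)\big).
\]
Hence there is $H=H(\mu)=O(1)$ with $\EE\big[V(R^{(1)}+[H,R^{(0)}])\big]=0$.

Put $\Delta=V(I+sH)R(I+sH)^{-1}-I$. Since $[H,R^{(0)}]=O(\mu)$,
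\[
\Delta=b(i\mu D)+sV\big(R^{(1)}+[H,R^{(0)}]\big)+s^2\big(r_0F_0+r_{11}A^2+\xi[H,A]\big)+O(s^2\mu+s^3).
\]
With $\mu^\ell=s^2=h$, equations \eqref{consistent} and \eqref{bexp} give
\begin{equation}\label{Delta}
\EE\Delta=h\big(F_0+c(iD)^\ell\big)+o(h),\qquad
\Delta-\EE\Delta=\sqrt h\big(\xi A+\eta(iD)^J\big)+o(\sqrt h).
\end{equation}

Let $\xi_k,\eta_k,\Delta_k$ be the copies used in step $k$. Put $S_k=\xi_1+\dots+\xi_k$, $U_k=e^{i\mu S_kD}$ and $Y_k=U_k^{-1}(I+sH)\Pi_k^h(I+sH)^{-1}$. Then
\begin{equation}\label{Yrec}
Y_{k+1}=(I+U_k^{-1}\Delta_{k+1}U_k)Y_k,\qquad Y_0=I .
\end{equation}
The matrices $U_k$ are unitary, commute with $F_0,A_0,D$, and satisfy $U_k^{-1}A_\pm U_k=e^{\mp i\mu S_k}A_\pm$. By \eqref{Delta} and Doob's inequality,
\begin{multline}\label{driver}
\sum_{k<\lfloor t/h\rfloor}U_k^{-1}\Delta_{k+1}U_k=t\big(F_0+c(iD)^\ell\big)+A_0W_h(t)\\
{}+A_+\beta_h(t)+A_-\bar\beta_h(t)+(iD)^JZ_h(t)+o(1),
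\end{multline}
locally uniformly in probability, where
\[
(W_h,Z_h,\beta_h)(t)=\sqrt h\sum_{k<\lfloor t/h\rfloor}\big(\xi_{k+1},\ \eta_{k+1},\ e^{-i\mu S_k}\xi_{k+1}\big).
\]

The predictable covariations of $\beta_h$ with $W_h$, $Z_h$ and $\beta_h$ are constant multiples of the sums $h\sum_ke^{-ij\mu S_k}$, $j=1,2$. These tend to zero, because $\ell>2$ and
\[
\EE\Big|h\sum_{k<\lfloor t/h\rfloor}e^{-ij\mu S_k}\Big|^2\le\frac{2ht}{1-|\EE e^{ij\mu\xi}|}=O(h/\mu^2).
\]
The covariation of $\beta_h$ with $\bar\beta_h$ tends to $t$, and $\xi,\eta$ have finite fourth moments. By the martingale functional central limit theorem \cite[Theorem 7.1.4]{ek}, $(W_h,Z_h,\beta_h)$ converges in law to $(W,Z,\beta)$.

By \eqref{Delta}, the left side of \eqref{driver} is the sum of a martingale with bounded expected quadratic variation and a process of bounded variation, uniformly in $h$ on bounded time intervals. Under this condition, convergence in law of the drivers of a linear equation implies convergence in law of its solutions \cite[Theorem 5.4]{kp}. Thus $Y_{\lfloor\cdot/h\rfloor}$ converges in law to $\tilde\Phi(\cdot,0)$. The inequalities of Burkholder and Gronwall, applied to \eqref{Yrec}, bound every moment of $Y_k$ for bounded $kh$ and small $h$. The first limit follows by uniform integrability.

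The exact flow over one step is itself a regular method. Its coefficients are iterated It\^o integrals, and its error $b$ vanishes. The same argument with $c=\eta=0$ gives the second limit. Finally, It\^o's formula shows that $y=e^{-i\omega B D}x$ solves
\[
\d y=F_0y\,\d t+\big(A_0+e^{-i\omega B}A_++e^{i\omega B}A_-\big)y\,\d B .
\]
These coefficients are bounded uniformly in $h$, which gives the last assertion.
\end{proof}

\section{Exponential stability of the numerical methods}\label{sec:main}

We can now prove the barrier.

\begin{theorem}\label{thm:barrier}
Let $p\in(0,\infty)$, $p\ne2$, and consider a regular method of finite index $\ell$. There are a dimension $n$ and constants $K,\alpha,C,h_0>0$ with the following property. For every $h\in(0,h_0]$ there are $F_h,G_h\in\RR^{n\times n}$ with
\begin{equation}\label{size}
h\big(\|F_h\|+\|G_h\|^2\big)\le Ch^{2/\ell}
\end{equation}
such that the system $\d x=F_hx\,\d t+G_hx\,\d B$ and its numerical solution with stepsize $h$ satisfy
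\[
\EE\|\Phi_h(t)\|^p\le Ke^{-\alpha t}\quad\forall\,t\ge0,\qquad
\EE\|\Pi_k^h\|^p\ge e^{\alpha kh}\quad\forall\,k\ge0 .
\]
In particular, the method is not A-stable in the $p$th moment. This applies to every Runge--Kutta method of Lemma~\ref{lem:rk}.
\end{theorem}

\begin{proof}
Take the graded system of Theorem~\ref{thm:graded}, define $F_h,G_h$ by \eqref{FG}, and let $n$ be their real dimension. Then \eqref{size} holds.

We use the following inequality of Morris \cite[Theorem 1.2]{morris}. Let $\Pi_k$ be products of independent identically distributed real $n\times n$ matrices with finite $p$th moment, and let $\gamma=\inf_{j\ge1}j^{-1}\ln\EE\|\Pi_j\|^p$. Then
\begin{equation}\label{morris}
\EE\|\Pi_{nk}\|^p\le C_{n,p}\,e^{k\gamma}\big(\EE\|\Pi_k\|^p\big)^{n-1}\qquad\forall\,k\ge1,
\end{equation}
where $C_{n,p}$ depends only on $n$ and $p$.

Let $g(t)=\ln\EE\|\tilde\Phi(t,0)\|^p$. Since $\Lambda<0$ and $g(t)/t\to\tilde\Lambda>0$, there is $t_0$ such that
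\[
\EE\|\Phi(t_0,0)\|^p<\tfrac12,\qquad g(nt_0)-(n-1)g(t_0)-\ln C_{n,p}>1 .
\]
Take $k=\lfloor t_0/h\rfloor$ with $h$ small. Lemma~\ref{lem:limit} gives $\EE\|\Phi_h(kh)\|^p\le\frac12$. Together with submultiplicativity and the last assertion of that lemma, this gives exponential decay with constants independent of $h$. Lemma~\ref{lem:limit} and \eqref{morris} also give $k\gamma\ge1$. Hence $\EE\|\Pi^h_j\|^p\ge e^{j\gamma}\ge e^{jh/t_0}$ for all $j$.
\end{proof}

\begin{remark}
A change of time scale preserves $hF$ and $\sqrt hG$. Hence, for every prescribed stepsize $h$ and every $\epsilon>0$, there is a $p$-stable system in dimension $n$ with $h(\|F\|+\|G\|^2)<\epsilon$ on which the method is not $p$-stable.
\end{remark}

\begin{remark}
The hypothesis $\ell<\infty$ cannot be dropped. Apart from the exact flow, consider its conditional expectation given the Brownian increment, the optimal approximation of Clark and Cameron \cite{cc}. This method is regular and has infinite index. Its product $\Pi_k$ is the conditional expectation of the fundamental matrix given the first $k$ increments. By Jensen's inequality it is A-stable in every moment $p\ge1$.
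\end{remark}

Dahlquist's barrier can be avoided by giving up an arbitrarily small angle of the stability region \cite{widlund}. A related notion for the scalar mean-square problem, based on the ratio of drift to diffusion, appears in \cite{highambit}. We show that an arbitrarily small noise margin has this effect for all linear systems when $p>1$. The idea is to replace the conditional expectation by a contraction of finite rank. The following lemma is proved in Appendix B.

\begin{lemma}\label{lem:S}
Let $1<p<\infty$, $0<\rho<1$ and $m\ge1$. Let $W$ be an $m$-dimensional Brownian motion, and let $\xi$ be a standard normal vector in $\RR^m$. Let $\tau$ be independent of $W$ and gamma distributed with shape and rate $N$, where the integer $N$ is so large that $\EE\sqrt\tau>\rho$. There is an operator of finite rank
\[
S\phi=\sum_i\alpha_i(\xi)\,\EE\big[\phi\,P_i(\tau,W(\tau))\big],
\]
acting on real functionals $\phi$ of $(\tau,W)$, where the $P_i$ are polynomials and the $\alpha_i(\xi)$ have all moments, such that
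\[
\|S\phi\|_p\le\|\phi\|_p,\qquad S1=1,\qquad\EE S\phi=\EE\phi,\qquad SW_j(\tau)=\rho\xi_j .
\]
\end{lemma}

For $m>1$, a method \eqref{rk} has one set of diffusion coefficients for each $g_j$. Consistency then means that $(r_1,\dots,r_m)$ is centred with identity covariance, $\EE r_0=1$, and $\EE r_{jk}=0$ for $j,k\ge1$.

\begin{theorem}\label{thm:margin}
Let $1<p<\infty$, $\varepsilon>0$ and $m\ge1$. There is a consistent drift-implicit Runge--Kutta method, whose only random inputs are the Brownian increments, with the following property. In every dimension, if the system with coefficients $(F,(1+\varepsilon)G_1,\dots,(1+\varepsilon)G_m)$ is $p$-stable, then the method applied to \eqref{sde} is $p$-stable for every $h>0$.
\end{theorem}

\begin{proof}
Take $S$ from Lemma~\ref{lem:S} with $\rho=1/(1+\varepsilon)$, and let $\sqrt h\,\xi$ be the Brownian increment. Put $M_0=hF$ and $M_j=\sqrt hG_j$. Let $\Psi$ be the fundamental matrix of
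\[
\d x=M_0x\,\d t+\rho^{-1}\sum_{j=1}^mM_jx\,\d W_j,
\]
and define $R=S\Psi(\tau)$ entrywise.

We first show that this is a Runge--Kutta method. If $M_0$ is small or Hurwitz, It\^o's formula and integration in $\tau$ give, for $(a,a_0)\in\RR^{m+1}$ near zero,
\[
\EE\big[\Psi(\tau)e^{a^TW(\tau)+a_0\tau}\big]
=\Big(I-\frac1N\Big(M_0+\rho^{-1}\sum_{j=1}^ma_jM_j+\big(\tfrac12|a|^2+a_0\big)I\Big)\Big)^{-N}.
\]
Differentiation at zero shows that $R$ is a polynomial in the matrices $(I-M_0/N)^{-1}$ and $I+M_j$. Its coefficients are functions of $\xi$ with all moments, and they sum to $S1=1$. Each monomial is computed by a succession of stages
\[
Y'=Y+\frac hNf(Y')\qquad\text{or}\qquad Y'=Y+\sqrt h\,g_j(Y).
\]
The corresponding affine combination of stages is a drift-implicit method \eqref{rk}. Its first coefficients are $r_0=S\tau$ and $r_j=\rho^{-1}SW_j(\tau)=\xi_j$, while $\rho^2r_{jk}$ is the image under $S$ of a double It\^o integral. Since $S$ preserves means, the method is consistent.

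Now suppose that the amplified system is $p$-stable. Then $F$ is Hurwitz, since $p\ge1$, and $\EE\|\Psi(t)\|^p\le Ce^{-\alpha ht}$ for some $\alpha>0$. With independent copies $(\Psi_k,\tau_k)$ we have
\[
\Pi_k=S^{\otimes k}\big(\Psi_k(\tau_k)\cdots\Psi_1(\tau_1)\big).
\]
By Fubini's theorem, applied to one variable at a time, $S^{\otimes k}$ is a contraction in $L^p$. The product in parentheses has the law of $\Psi(\tau_1+\dots+\tau_k)$, with $\Psi$ independent of the $\tau_j$. Applying the contraction to each entry gives $\EE\|\Pi_k\|^p\le C(\EE e^{-\alpha h\tau})^k$, which decays exponentially for every $h>0$.
\end{proof}

\section{Application to the stochastic theta method}\label{sec:theta}

The stochastic theta method, with $\theta\in[0,1]$ and $\xi$ standard normal, has
\[
R=(I-\theta hF)^{-1}\big(I+(1-\theta)hF+\sqrt h\,\xi G\big).
\]
Fix $p$, $\theta$, a growth constant $K$ and a rate constant $\alpha$. Consider all systems, of any dimension, that satisfy \eqref{pstable} and $\|F\|+\|G\|^2\le L$. Let $h^*(L)$ be the supremum of the numbers $\bar h\ge0$ such that the method is $p$-stable on all these systems for every $h\in(0,\bar h]$.

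\begin{theorem}\label{thm:theta}
The following hold.
\begin{itemize}
\item[(a)] If $p=2$ and $\theta\ge1/2$, then $h^*(L)=\infty$.
\item[(b)] If $p\ne2$ and $\theta\in[0,1]$, there are $K,\alpha,C$ such that $h^*(L)\le CL^{-2}$ for all large $L$.
\item[(c)] If $p\ge3$ and $\theta\in[0,1]$, then for all $K,\alpha$ there is $C$ such that $h^*(L)\ge C^{-1}L^{-2}$ for all $L\ge1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) This is the known mean-square argument, included for comparison. The case $\theta=0$ of the matrix below is that of \cite{huang}. A mean-square stable system admits a positive definite $P$ with $F^TP+PF+G^TPG<0$. The function $V(x)=|P^{1/2}(I-\theta hF)x|^2$ is positive definite, and
\[
\EE V(Rx)-V(x)=h\,x^T\big(F^TP+PF+G^TPG+(1-2\theta)hF^TPF\big)x .
\]
This form is negative definite for $\theta\ge1/2$.

(b) Here $b_2=(1-\xi^2)/2$, and $\EE b_3=0$ by symmetry, so $\ell=4$. The systems of Theorem~\ref{thm:barrier} have $\|F_h\|+\|G_h\|^2\le Ch^{-1/2}$. Take $h=C^2L^{-2}$.

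(c) Let $\Phi(t)$ be the fundamental matrix of \eqref{sde} and put $V(x)=\int_0^\infty\EE|\Phi(t)x|^p\,\d t$. This function is positive definite and homogeneous of degree $p$. Since $p\ge3$, H\"older's inequality and \eqref{pstable} give
\[
|V'(x)|\le C|x|^{p-1},\quad\|V''(x)\|\le C|x|^{p-2},\quad\|V''(x)-V''(y)\|\le C(|x|+|y|)^{p-3}|x-y| .
\]
Here and below the constants depend only on $p,K,\alpha$. Let $|x|=1$, let $\delta=hL$ be small, and take $\xi=B(h)/\sqrt h$. Then
\[
\EE V(\Phi(h)x)=V(x)-\int_0^h\EE|\Phi(t)x|^p\,\d t\le V(x)-h/2 .
\]
The local error $z=Rx-\Phi(h)x$ satisfies $\EE z=O(\delta^2)$ and, in each fixed $L^q$,
\[
z=-\tfrac h2(\xi^2-1)G^2x+O(\delta^{3/2}),\qquad
V'(\Phi(h)x)=V'(x)+\sqrt h\,\xi\,V''(x)Gx+O(\delta).
\]
Since $\EE[\xi(\xi^2-1)]=0$, Taylor's formula gives
\[
\EE V(Rx)-\EE V(\Phi(h)x)=\EE\big[V'(\Phi(h)x)^Tz\big]+O(\delta^2)=O(\delta^2).
\]
Thus $\EE V(Rx)\le V(x)-(h/2-Ch^2L^2)|x|^p$ for all $x$. This gives $p$-stability when $hL^2$ is small, which also makes $\delta$ small because $L\ge1$.
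\end{proof}

Theorems~\ref{thm:barrier}, \ref{thm:margin} and \ref{thm:theta}(a) combine into the following equivalence.

\begin{corollary}
Let $1<p<\infty$ and $\varepsilon\ge0$. The following are equivalent.
\begin{itemize}
\item[($\mathcal A$)] Some consistent drift-implicit Runge--Kutta method is $p$-stable at every stepsize on every linear system $(F,G)$ for which $(F,(1+\varepsilon)G)$ is $p$-stable.
\item[($\mathcal B$)] $p=2$ or $\varepsilon>0$.
\end{itemize}
\end{corollary}

\begin{remark}
For $p>2$ the systems in Theorem~\ref{thm:theta}(b) are also mean-square stable, and by (a) so is the implicit Euler--Maruyama method applied to them. Its $p$th moment therefore grows exponentially while its second moment, and the $p$th moment of the exact solution, decay exponentially. A mean-square stability analysis cannot detect this failure.
\end{remark}

\section{On the test problem beyond mean square}

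Among all moments, the second is the only one in which a consistent drift-implicit Runge--Kutta method can answer (Q1) on all linear systems without a stepsize restriction. For the other moments $p>1$, a stepsize restriction can be traded for an arbitrarily small noise margin.

Several questions remain. Our proofs give no explicit bound on the dimension in Theorem~\ref{thm:barrier} or on the number of stages in Theorem~\ref{thm:margin}. The exact order of $h^*(L)$ is not determined for $p<3$, $p\ne2$. We have not classified the A-stable methods of infinite index. Multistep and adaptive methods, methods that are nonlinear on linear systems, and almost sure stability are outside the scope of the theorems.

\section*{Appendix A. Proof of Lemma \ref{lem:gain}}

\begin{proof}
The use of locally polynomial test functions and of duality follows the ideas of Langer and Maz'ya \cite{lm}.

Let $\mathcal H(z)=|z|^p$ on $\CC=\RR^2$. For a smooth periodic function $u:\RR\to\CC$ without zeros put
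\[
Q(u)=\int\Big(c\,\mathcal H'(u)[u^{(\ell)}]+\frac v2\,\mathcal H''(u)[u^{(J)},u^{(J)}]\Big)\d x,
\]
where the integral is over one period. It suffices to find $u$ with $Q(u)>0$. Indeed, $\ell=2J$ when $v>0$, so rescaling the period to $2\pi$ preserves the sign of $Q$. Approximation in $C^\ell$ then makes $u$ a trigonometric polynomial without zeros. The process $U_t(x)=\sum_du_d\Xi_d(0,t)e^{idx}$ solves the finite-dimensional linear equation $\d U=cU^{(\ell)}\d t+U^{(J)}\d Z$. The functional $\int|U|^p\,\d x$ is smooth near $u$ and has polynomial growth, so It\^o's formula with a cutoff gives
\[
\EE\int|U_T|^p\,\d x=\int|u|^p\,\d x+TQ(u)+o(T)\qquad(T\to0).
\]

\emph{Case 1: $c=0$.} Then $v>0$. For $u=1+i\epsilon\cos x$ we have $Q(u)=\frac12\pi pv\epsilon^2+o(\epsilon^2)$, which is positive for small $\epsilon$.

\emph{Case 2: $c\ne0$ and $p<2$.} Let $g$ be a smooth real periodic function that is affine near each of its zeros, with $g(x)=x$ near $0$. A triangular wave with rounded corners will do. Put $U^a(x)=a\,g(x/a)+i$ for large $a$. Since $\ell,J\ge2$, the integrand of $Q(U^a)$ vanishes where $U^a$ is affine. Elsewhere $|U^a|$ is comparable to $a$, and the integrand is $O(a^{p-\ell})$. Hence
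\[
Q(U^a)=O(a^{p+1-\ell})\to0\qquad(a\to\infty),
\]
because $p+1<3\le\ell$.

Now add $\epsilon w$ to $U^a$ in each period, where $w\in C_c^\infty(\RR)$ is real. For large $a$, the resulting change in $Q$ does not depend on $a$ and equals
\[
\epsilon\,cp\int_\RR x(1+x^2)^{p/2-1}\,w^{(\ell)}(x)\,\d x+O(\epsilon^2).
\]
The function $x(1+x^2)^{p/2-1}$ is not a polynomial. We can therefore choose $w$, and then $\epsilon$, so that this change is positive. Taking $a$ large gives $Q>0$.

\emph{Case 3: $c\ne0$ and $p>2$.} Apply Case 2 with exponent $p'=p/(p-1)$, coefficient $(-1)^\ell c$ and $v=0$. It gives a smooth periodic function $w$ without zeros such that
\[
(-1)^\ell c\int{\rm Re}\big(|w|^{p'-2}\bar w\,w^{(\ell)}\big)\d x>0 .
\]
Let $u=|w|^{p'-2}w$, so that $|u|^{p-2}u=w$. Since $\mathcal H$ is convex, integration by parts gives
\[
Q(u)\ge cp\int{\rm Re}\big(\bar w\,u^{(\ell)}\big)\d x=(-1)^\ell cp\int{\rm Re}\big(\bar u\,w^{(\ell)}\big)\d x>0 .\qedhere
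\]
\end{proof}

\section*{Appendix B. Proof of Lemma \ref{lem:S}}

\begin{proof}
Choose $\rho_0,\vartheta\in(0,1)$ with $(1-\vartheta)\rho_0\,\EE\sqrt\tau=\rho$. The vector $\zeta=W(\tau)/\sqrt\tau$ is standard normal and independent of $\tau$. Realize $\xi$ as $\rho_0\zeta+(1-\rho_0^2)^{1/2}\zeta'$, where $\zeta'$ is an independent standard normal vector, and put $S_0\phi=\EE[\phi\mid\xi]$. Then $S_0W_j(\tau)=\rho_0(\EE\sqrt\tau)\xi_j$.

The operator $S_0$ is the conditional expectation given $\zeta$ followed by the Mehler operator with parameter $\rho_0$. It is therefore compact in $L^2$ \cite{janson}. Compose it with the conditional expectations onto increasing finite partitions that generate $\sigma(\xi)$. The resulting operators converge to $S_0$ in the $L^2$ operator norm. All are contractions in $L^1$ and $L^\infty$, so by interpolation they also converge in the $L^p$ operator norm. They have the form $\phi\mapsto\sum_i\ONE_{E_i}(\xi)\EE[\phi\,g_i(\zeta)]$ with bounded $g_i$.

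The law of $(\tau,W(\tau))$ has a finite exponential moment, so polynomials are dense in its $L^r$ spaces for every $r<\infty$. Replace each $g_i(\zeta)$ by a polynomial in $(\tau,W(\tau))$. This gives an operator $S'$ of the required form, arbitrarily close to $S_0$ in both operator norms.

Let $P\phi=\EE\phi+\sum_jW_j(\tau)\EE[\phi W_j(\tau)]$. Since $\EE\tau=1$, this is a projection onto the span of $1$ and the $W_j(\tau)$, and it is bounded in $L^2$ and $L^p$. Define
\[
S_1=S_0P+(I-\EE)S'(I-P),\qquad S=(1-\vartheta)S_1+\vartheta\,\EE .
\]
Then $S$ has the required form and satisfies the three identities of the lemma. Moreover,
\[
\mathcal E:=\frac{1-\vartheta}{\vartheta}(S_1-S_0)=\frac{1-\vartheta}{\vartheta}(I-\EE)(S'-S_0)(I-P)
\]
can be made arbitrarily small in both operator norms.

It remains to prove the contraction property. The function $\Upsilon(z)=|1+z|^p-1-pz$ is convex on $\RR$. It is comparable to $z^2$ for $|z|\le1$ and to $|z|^p$ for $|z|\ge1$. If the two norms of $\mathcal E$ are small enough, then
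\[
\EE\Upsilon(\mathcal E\psi)\le\EE\Upsilon(\psi)\qquad\forall\,\psi\in L^p .
\]
For $p\ge2$ this holds because $\Upsilon(z)$ is comparable to $z^2+|z|^p$. For $p<2$, split $\psi=\psi\ONE_{\{|\psi|\le1\}}+\psi\ONE_{\{|\psi|>1\}}$ and use $\Upsilon(z_1+z_2)\le C(z_1^2+|z_2|^p)$.

Let $\EE\psi=0$. Then $S\psi=(1-\vartheta)S_0\psi+\vartheta\mathcal E\psi$ has mean zero. Convexity and the conditional Jensen inequality give
\[
\|S(1+\psi)\|_p^p-1=\EE\Upsilon(S\psi)\le(1-\vartheta)\EE\Upsilon(S_0\psi)+\vartheta\,\EE\Upsilon(\mathcal E\psi)\le\EE\Upsilon(\psi)=\|1+\psi\|_p^p-1 .
\]
By homogeneity, $\|S\phi\|_p\le\|\phi\|_p$ whenever $\EE\phi\ne0$. The remaining case follows by continuity.
\end{proof}

\begin{thebibliography}{99}

\bibitem{avz} A.~Abdulle, G.~Vilmart and K.~C. Zygalakis, ``Mean-square A-stable diagonally drift-implicit integrators of weak second order for stiff It\^o stochastic differential equations,'' \emph{BIT}, vol.~53, pp.~827--840, 2013.

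\bibitem{bt} P.~Brenner and V.~Thom\'ee, ``On rational approximations of semigroups,'' \emph{SIAM J. Numer. Anal.}, vol.~16, pp.~683--694, 1979.

\bibitem{bryden} A.~Bryden and D.~J. Higham, ``On the boundedness of asymptotic stability regions for the stochastic theta method,'' \emph{BIT}, vol.~43, 2003.

\bibitem{bk} E.~Buckwar and C.~Kelly, ``Towards a systematic linear stability analysis of numerical methods for systems of stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol.~48, pp.~298--321, 2010.

\bibitem{bs} E.~Buckwar and T.~Sickenberger, ``A structural analysis of asymptotic mean-square stability for multi-dimensional linear stochastic differential systems,'' \emph{Appl. Numer. Math.}, vol.~62, pp.~842--859, 2012.

\bibitem{cc} J.~M.~C. Clark and R.~J. Cameron, ``The maximum rate of convergence of discrete approximations for stochastic differential equations,'' in \emph{Stochastic Differential Systems}, Lecture Notes in Control and Information Sciences, vol.~25, Springer, pp.~162--171, 1980.

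\bibitem{dahlquist} G.~Dahlquist, ``A special stability problem for linear multistep methods,'' \emph{BIT}, vol.~3, pp.~27--43, 1963.

\bibitem{debrabant} K.~Debrabant and A.~R\"o{\ss}ler, ``Diagonally drift-implicit Runge--Kutta methods of weak order one and two for It\^o SDEs and stability analysis,'' \emph{Appl. Numer. Math.}, vol.~59, pp.~595--607, 2009.

\bibitem{elgrou} A.~Elgrou, A.~Rhandi and J.~Salhi, ``Long-time stability analysis for stochastic evolution equations with multiplicative noise,'' arXiv:2605.20553, 2026.

\bibitem{ek} S.~N. Ethier and T.~G. Kurtz, \emph{Markov processes: characterization and convergence}, New York: Wiley, 1986.

\bibitem{higham2000} D.~J. Higham, ``Mean-square and asymptotic stability of the stochastic theta method,'' \emph{SIAM J. Numer. Anal.}, vol.~38, pp.~753--769, 2000.

\bibitem{highambit} D.~J. Higham, ``A-stability and stochastic mean-square stability,'' \emph{BIT}, vol.~40, pp.~404--409, 2000.

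\bibitem{hms2003} D.~J. Higham, X.~Mao and A.~M. Stuart, ``Exponential mean-square stability of numerical solutions to stochastic differential equations,'' \emph{LMS J. Comput. Math.}, vol.~6, pp.~297--313, 2003.

\bibitem{hmy} D.~J. Higham, X.~Mao and C.~Yuan, ``Almost sure and moment exponential stability in the numerical simulation of stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol.~45, pp.~592--609, 2007.

\bibitem{huang} L.~Huang, ``Stability of cyber-physical systems of numerical methods for stochastic differential equations: integrating the cyber and the physical of stochastic systems,'' arXiv preprint, first posted April 2019.

\bibitem{janson} S.~Janson, \emph{Gaussian Hilbert spaces}, Cambridge: Cambridge University Press, 1997.

\bibitem{kp} T.~G. Kurtz and P.~Protter, ``Weak limit theorems for stochastic integrals and stochastic differential equations,'' \emph{Ann. Probab.}, vol.~19, pp.~1035--1070, 1991.

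\bibitem{lm} M.~Langer and V.~Maz'ya, ``On $L^p$-contractivity of semigroups generated by linear partial differential operators,'' \emph{J. Funct. Anal.}, vol.~164, pp.~73--109, 1999.

\bibitem{lenglart} E.~Lenglart, ``Relation de domination entre deux processus,'' \emph{Ann. Inst. H. Poincar\'e B}, vol.~13, pp.~171--179, 1977.

\bibitem{mao} X.~Mao, ``Almost sure exponential stability in the numerical simulation of stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol.~53, pp.~370--389, 2015.

\bibitem{morris} I.~D. Morris, ``An inequality for the matrix pressure function and applications,'' \emph{Adv. Math.}, vol.~302, pp.~280--308, 2016; arXiv:1507.00642.

\bibitem{platen} E.~Platen and L.~Shi, ``On the numerical stability of simulation methods for SDEs,'' preprint, University of Technology Sydney, 2009.

\bibitem{saito} Y.~Saito and T.~Mitsui, ``Stability analysis of numerical schemes for stochastic differential equations,'' \emph{SIAM J. Numer. Anal.}, vol.~33, pp.~2254--2267, 1996.

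\bibitem{spijker} M.~N. Spijker, ``Contractivity in the numerical solution of initial value problems,'' \emph{Numer. Math.}, vol.~42, pp.~271--290, 1983.

\bibitem{widlund} O.~B. Widlund, ``A note on unconditionally stable linear multistep methods,'' \emph{BIT}, vol.~7, pp.~65--70, 1967.

\end{thebibliography}
\end{document}
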